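# Error bars in quantum state tomography: matching exponents for approximation and NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positivity of quantum states can greatly reduce the error bar of a tomography experiment. Suess, Rudnicki, Maciel and Gross showed that certain error regions which use it are NP-hard to characterize exactly, and left open whether efficient methods can come close to optimal. We answer this question for error bars in trace distance. For every measurement with $m$ outcomes on a $d$-dimensional system, we construct a confidence ball in polynomial time. At every state, its radius is at most $O(\sqrt{d\log d})$ times the radius that any valid procedure can report from $m$ times fewer copies. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exponent $1/2$ cannot be lowered, even with polynomially many additional copies. This holds for one fixed measurement: Pauli tomography of the two marginals obtained by discarding the first four or the last four qubits. For every $\varepsilon>0$ there is a family of states at which polynomially many copies certify an error of $d^{-1/2+\varepsilon}$, while every valid $\mathrm{poly}(d)$-time procedure is likely to report at least $1/5$ at infinitely many of them. Under the planted clique hypothesis, the gap also occurs on average over an efficiently samplable ensemble of states.

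## 1 Introduction

A tomography experiment should return an estimate of the state together with a bound on its error. Good bounds often rest on the fact that density matrices are positive semidefinite. Because of this constraint, measurements that are far from complete can still determine a state to high accuracy [2, 3].

The known arguments of this kind use special structure, such as low rank or a gapped parent Hamiltonian. Suess, Rudnicki, Maciel and Gross [1] asked whether a general algorithm could extract everything that positivity implies about a data set. They proved that it is NP-hard to decide whether a confidence ellipsoid consists of states, and to compute the radius of an optimal Bayesian credible region to exponential accuracy.

As they pointed out, this leaves three questions open. Are there efficient approximations? Does the hardness affect the statistical performance of estimators, or only unusual data sets? Does it persist on average?

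We answer these questions when the size of a region is measured by its radius in trace distance. Throughout, "efficient" means polynomial in the dimension $d$, as in [1].

- For every measurement, a semidefinite program gives an error bar within a factor $O(\sqrt{d\log d})$ of the best possible one. The comparison holds at every state and allows our procedure a factor $m$ more copies, where $m$ is the number of outcomes (Theorem 1).
- Approximating the optimal error bar within $d^{1/2-\varepsilon}$ is NP-hard, already for tomography from two overlapping marginals (Theorem 2).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient procedure with guaranteed coverage loses this factor at some states, on typical data (Theorem 3). Under the planted clique hypothesis it loses the factor on average (Corollary 1).

The rest of this section fixes the setting and reviews earlier work. Section 2 contains the algorithm and Section 3 the hardness results. The longer proofs are in the appendices.

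### 1.1 Error bars

We measure $N$ independent copies of a state $\varrho$ on $\mathbb C^d$, $d\ge2$, with a POVM $E_1,\dots,E_m$. The effects are nonzero, and their entries have rational real and imaginary parts. A random choice among several settings counts as one POVM. The outcome distribution is $p_\varrho(x)=\operatorname{tr}E_x\varrho$. We write $D(\varrho,\sigma)=\frac12\|\varrho-\sigma\|_1$ for the trace distance and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Definition 1.** A *procedure* is a possibly randomized map from the $N$ outcomes to an estimate $\hat\varrho$ and a radius $r$. It is *honest* if $\mathbb P_\varrho\big(D(\hat\varrho,\varrho)\le r\big)\ge0.9$ for every state $\varrho$.

The radius may depend on the data, so an honest procedure can profit from a state at which positivity is especially helpful.

### 1.2 Tomography from overlapping marginals

Consider a chain of qubits of total dimension $d$. Let $A$ be the first four qubits, $C$ the last four, and $B$ the rest. The measurement $\mathcal P_d$ draws uniformly a Pauli string that acts trivially on $A$ or on $C$, measures it, and records the string and the result. It has at most $d^2$ outcomes. Its statistics determine the marginals $\varrho_{AB}$ and $\varrho_{BC}$ and nothing else. Only the correlations involving both ends of the chain go unmeasured.

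For classical distributions, the corresponding problem is easy. The distributions with given $AB$ and $BC$ marginals form a product, over the values of $B$, of polytopes of $16\times16$ tables. The $\ell_1$-diameter of this set is the sum of the diameters of the factors, and each of these is found by listing a bounded number of vertices. The hardness that we prove for this measurement is therefore a quantum effect.

### 1.3 State of the art

Confidence regions for arbitrary measurements were constructed in [4, 5, 6], without a general polynomial-time guarantee on the quality of the resulting trace-distance error bar. Efficient and nearly optimal error bars are known for special measurement ensembles [3, 7, 8]. A recent work certifies reconstructions through a semidefinite bound on the purity [9].

Whether marginals determine a state has been studied since [10]. Yu, Shi, Chiribella and Zhao [11] show that unique determination is always stable, and test for linear stability by semidefinite programming. Our question concerns the size of the remaining uncertainty, whether or not the state is uniquely determined.

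Geometrically, we have to approximate the diameter of a convex set. For a body in $\mathbb R^n$ given by an oracle, the best randomized polynomial-time factor for the Euclidean diameter is about $\sqrt{n/\log n}$ [12]. For $n=d^2-1$ this is nearly $d$. For symmetric sets cut out by quadratic or matrix inequalities, semidefinite relaxations lose only logarithmic factors [13, 14]. We use that rounding technique. The additional step is a relaxation which also optimizes over the centre of the symmetric set.

On the hardness side, Bhattiprolu [15] recently obtained a factor $2^{\log^{1-\varepsilon}n}$ for the Euclidean radius of sections of the $\ell_1$-ball, under quasipolynomial randomized reductions. Hair and Sahai [16] obtained the optimal exponent for the shortest vector problem, by different methods from ours.

Our reduction borrows several ideas. Its code is a simplified form of Ta-Shma's construction [17]. Sum-of-squares certificates of distance appear in [18], and balanced codes replace the PCP theorem in [19]. Rounding almost commuting measurements by performing them in sequence is familiar from [20]. The encoding of a space of observables in the Kraus operators of a channel goes back to [21].

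## 2 Efficient Error Bars

### 2.1 The optimal error bar

Let $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ be the Hellinger distance. Following Donoho and Liu [22], define the modulus
$$\omega(\varrho,\zeta)=\max\{D(\varrho,\sigma):\ \sigma\text{ a state},\ d_H(p_\varrho,p_\sigma)\le\zeta\}.$$
Since $d_H^2$ is convex, mixing $\sigma$ with $\varrho$ shows that
$$\omega(\varrho,a\zeta)\le a^2\,\omega(\varrho,\zeta)\qquad(a\ge1).\tag{1}$$
The modulus limits all honest procedures, whatever their running time.

**Lemma 1.** If an honest procedure with $N$ copies reports $r\le r_0$ with probability at least $1/2$ at $\varrho$, then $\omega\big(\varrho,1/(4\sqrt N)\big)\le2r_0$.

*Proof.* Suppose $D(\varrho,\sigma)>2r_0$. The event that $r\le r_0$ and the reported ball contains $\varrho$ has probability at least $0.4$ under $\varrho$. On this event the ball misses $\sigma$, so its probability under $\sigma$ is at most $0.1$. The total variation distance between the two laws of the data is at most $\sqrt N\,d_H(p_\varrho,p_\sigma)$. Hence $d_H(p_\varrho,p_\sigma)\ge0.3/\sqrt N$. ∎

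Conversely, let $\hat p$ be the empirical frequencies. Then
$$\mathbb E\,d_H(\hat p,p_\varrho)^2\le\sum_{x:\,p_\varrho(x)>0}\frac{\mathbb E(\hat p(x)-p_\varrho(x))^2}{p_\varrho(x)}\le\frac mN .$$
By Markov's inequality,
$$\mathbb P_\varrho\big(d_H(\hat p,p_\varrho)\le\zeta_N\big)\ge0.9,\qquad\zeta_N=\sqrt{10m/N}.\tag{2}$$
So the states within $\zeta_N$ of $\hat p$ form a confidence region. Reporting one of its points and its diameter is honest, and gives $r\le2\omega(\varrho,2\zeta_N)$ on the event in (2). Up to a factor $O(m)$ in the number of copies, the modulus is therefore the optimal error bar. This leads to the following problem.

**Problem 1.** Given a POVM, a state $\sigma$ and an integer $N$ in unary, compute $\omega(\sigma,N^{-1/2})$.

### 2.2 A semidefinite approximation

**Theorem 1.** There is an honest procedure for all POVMs, with running time polynomial in $N$ and the size of the POVM, that at every state $\varrho$ reports
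$$r\le O\big(\sqrt{d\log d}\big)\,\omega\big(\varrho,\sqrt{m/N}\big)$$
with probability at least $0.9$. In particular, suppose that some honest procedure with $N_0$ copies reports at most $r_0$ with probability at least $1/2$ at $\varrho$. Then this procedure, with $mN_0$ copies, reports at most $O(\sqrt{d\log d})\,r_0$ at $\varrho$ with probability at least $0.9$.

Moreover, Problem 1 can be approximated within $O(\sqrt{d\log d})$ in polynomial time. All implied constants are absolute.

We use two known inequalities, for Hermitian $d\times d$ matrices and independent uniform signs $\epsilon_k$. The first is the matrix Khintchine inequality [23]:
$$\mathbb E\Big\|\sum_k\epsilon_kY_k\Big\|\le\sqrt{2\ln(2d)}\,\Big\|\sum_kY_k^2\Big\|^{1/2}.\tag{3}$$
The second is the trace-norm Khintchine inequality [24], in dual form. For an absolute constant $c_0$,
$$\sum_kU_k^2\preceq I\quad\Longrightarrow\quad\sum_k\operatorname{tr}U_kX_k\le c_0\,\mathbb E\Big\|\sum_k\epsilon_kX_k\Big\|_1.\tag{4}$$

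**Lemma 2.** Let $\hat p$ be a probability vector and $\zeta>0$. Suppose that some unknown state $\varrho$ satisfies $d_H(p_\varrho,\hat p)\le\zeta$, and let $K$ be the set of states $\sigma$ with $d_H(p_\sigma,\hat p)\le2\zeta$. In time polynomial in the input size and $1/\zeta$, one can compute a ball containing $K$ whose radius is $O(\sqrt{d\log d})\,\omega(\varrho,5\zeta)$.

*Proof.* **The centre.** The set $K$ is convex. With $\theta=\min(1,\zeta^2/2)$, it contains $(1-\theta)\varrho+\theta\sigma$ for every state $\sigma$.

Let $\tau_*$ maximize $\ln\det$ on $K$. First-order optimality gives $\operatorname{tr}\tau_*^{-1}\sigma\le d$, and hence $\sigma\preceq d\tau_*$, for all $\sigma\in K$. Compute $\tau_0\in K$ with $\ln\det\tau_0\ge\ln\det\tau_*-1/10$. The eigenvalues $a_i$ of $\tau_*^{-1}\tau_0$ then satisfy $\sum_i(a_i-1-\ln a_i)\le1/10$, which forces $a_i\ge1/2$. Thus
$$\sigma\preceq2d\,\tau_0\qquad(\sigma\in K).\tag{5}$$

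**The program.** Put $\chi(X)^2=\sum_x(\operatorname{tr}E_xX)^2/p_{\tau_0}(x)$. Let $v$ be the maximum of $\mathbb E\operatorname{tr}UX$ over all $\tau\in K$ and all pairs of random Hermitian matrices $(X,U)$ with $\operatorname{tr}X=0$ and
$$\mathbb E\,U^2\preceq I,\qquad\mathbb E\,X\tau_0^{-1}X\preceq\tau,\qquad\mathbb E\,\chi(X)^2\le\zeta^2.\tag{6}$$
The objective and the inequalities (6) are linear in $\tau$ and in the joint second-moment matrix of $(X,U)$. That matrix can be any positive semidefinite matrix, so this is a semidefinite program.

**Lower bound on $v$.** Let $\sigma\in K$ and $\Delta=\sigma-\tau_0$. By (5), $\sigma\tau_0^{-1}\sigma\preceq2d\,\sigma$. Therefore
$$\Delta\tau_0^{-1}\Delta=\sigma\tau_0^{-1}\sigma-2\sigma+\tau_0\preceq(2d-2)\sigma+\tau_0=(2d-1)\tau,$$
where $\tau\in K$ by convexity. Again by (5),
$$\chi(\Delta)^2\le(1+\sqrt{2d})^2\,d_H(p_\sigma,p_{\tau_0})^2\le96\,d\,\zeta^2 .$$
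So $X=\Delta/(12\sqrt d)$ and $U=\operatorname{sign}\Delta$ are feasible, and $D(\sigma,\tau_0)\le6\sqrt d\,v$.

**Upper bound on $v$.** Write an optimal second-moment matrix as a sum of rank-one matrices. This realizes it as $X=\sum_k\epsilon_kX_k$ and $U=\sum_k\epsilon_kU_k$. Put
$$\tau'=\tfrac12(\tau+\tau_0)\in K,\qquad Y=\tau'^{-1/2}X\tau'^{-1/2},\qquad\gamma=\|Y\|+\chi(X)/\zeta .$$
Since $\tau'^{-1}\preceq2\tau_0^{-1}$ and $\tau\preceq2\tau'$, the second inequality in (6) gives $\mathbb EY^2\preceq4I$. By (3), $\mathbb E\gamma\le1+2\sqrt{2\ln(2d)}$.

For $X\ne0$, both matrices $\tau'\pm X/\gamma$ are states. Because $p_{\tau'}\ge p_{\tau_0}/2$, their outcome distributions are within Hellinger distance $\sqrt2\,\chi(X)/\gamma\le\sqrt2\,\zeta$ of $p_{\tau'}$. They are therefore within $5\zeta$ of $p_\varrho$. The trace distance between the two states is $\|X\|_1/\gamma$, so $\|X\|_1\le2\gamma\,\omega(\varrho,5\zeta)$. Now (4) yields $v=O(\sqrt{\log d})\,\omega(\varrho,5\zeta)$.

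**Computation.** The set $K$ contains a Hilbert–Schmidt ball of radius $\theta/d$, and (5) gives $\tau_0\succeq\theta I/(2d^2)$. Both convex programs therefore have polynomially bounded feasible sets that contain balls of inverse polynomial radius. The lower bound above shows that $v$ is at least inverse polynomial. The ellipsoid method [25] finds $\tau_0$ and a number $\bar v\in[v,2v]$ in polynomial time. Output the centre $\tau_0$ and the radius $6\sqrt d\,\bar v$. ∎

*Proof of Theorem 1.* Apply Lemma 2 to the empirical frequencies with $\zeta=\zeta_N$. If the computation fails or exceeds its time bound, report $r=1$. On the event in (2) the lemma applies and $\varrho\in K$. This proves honesty and, by (1), the bound on $r$. The comparison with other procedures follows from Lemma 1 and (1).

For Problem 1, take $\hat p=p_\sigma$ and $2\zeta=N^{-1/2}$. Then $\omega(\sigma,2\zeta)\le2r$, and (1) gives $r=O(\sqrt{d\log d})\,\omega(\sigma,2\zeta)$. ∎

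## 3 Computational Intractability

### 3.1 States with given marginals

We consider 3-CNF formulas $\varphi$ with $n$ variables and at most $n$ clauses. By adding unused variables we may assume that $n$ is large.

**Theorem 2.** For every $\varepsilon>0$ there are a constant $c$ and a deterministic polynomial-time map from formulas $\varphi$ to rational states $\varrho_\varphi$ on $ABC$, of dimension $d\ge n$, with the following properties.

1. If $\varphi$ is satisfiable, some state with the same $AB$ and $BC$ marginals as $\varrho_\varphi$ has trace distance at least $0.49$ from $\varrho_\varphi$.
2. If $\varphi$ is unsatisfiable, every state whose two marginals are within trace distance $d^{-c}$ of those of $\varrho_\varphi$ is within $d^{-1/2+\varepsilon}$ of $\varrho_\varphi$.

Consequently, for every $\varepsilon>0$ it is NP-hard to approximate Problem 1 within $d^{1/2-\varepsilon}$, even for the measurement $\mathcal P_d$.

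For the last assertion, expand the marginals in the Pauli basis. This shows that for $\mathcal P_d$,
$$D(\varrho_{AB},\sigma_{AB}),\ D(\varrho_{BC},\sigma_{BC})\ \le\ \tfrac12d^2\|p_\varrho-p_\sigma\|_1\ \le\ d^2\,d_H(p_\varrho,p_\sigma).\tag{7}$$
One then takes $N\ge d^{2c+4}$.

The reduction has three ingredients, which we now state. They are proved in Appendices A–C and combined in Appendix D.

**A code with a short certificate.** For $\ell,\xi\in\mathbb F_2^n$ let $\chi_\ell(\xi)=(-1)^{\ell\cdot\xi}$. We regard the coordinate $\xi_i$ as a function with values $0$ and $1$. For $\Lambda\subseteq\mathbb F_2^n$, write $f\succeq_\Lambda0$ if $f$ is a sum of squares of real functions with Fourier support in $\Lambda$.

**Lemma 3.** Fix $0<\varepsilon<1/2$. For large $n$, one can construct in polynomial time a list $\ell_1,\dots,\ell_q\in\mathbb F_2^n$ and a set $\Lambda\subseteq\mathbb F_2^n$ with the following properties. The length $q$ is a power of two, $q\ge n^{9/\varepsilon}$, and $q,|\Lambda|\le\mathrm{poly}(n)$. The function $b=\frac1q\sum_w\chi_{\ell_w}$ satisfies
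$$\xi_i\,\big(q^{-1+\varepsilon}-b^2\big)\succeq_\Lambda0\qquad(i=1,\dots,n).$$

Thus the unit vectors $\psi_x=q^{-1/2}(\chi_{\ell_w}(x))_w$ of distinct assignments $x$ are almost as orthogonal as random vectors, and this fact has a certificate of polynomial size.

**A purity bound that tolerates an environment.** Enlarge $\Lambda$ to contain $0$ and all $\ell_w+e$ with $e$ of Hamming weight at most four. A *moment map* is a linear map $\mathsf M$ from real functions with Fourier support in $\Lambda+\Lambda$ to Hermitian matrices of some size, such that
$$\Gamma=\big[\mathsf M(\chi_\ell\chi_{\ell'})\big]_{\ell,\ell'\in\Lambda}\succeq0.$$
For a function $g$ of at most four variables, put
$$\mathsf M'(g)=\frac1q\sum_{w,w'}\mathsf M(g\chi_{\ell_w}\chi_{\ell_{w'}})\otimes|w\rangle\langle w'| .$$
For example, an assignment $x$ and a state $\sigma$ give $\mathsf M(f)=f(x)\sigma$ and $\mathsf M'(1)=\sigma\otimes\psi_x\psi_x^T$. Let $\mathcal G_\varphi$ contain, for each clause, the indicator of the event that the clause is false.

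**Lemma 4.** If $\varphi$ is unsatisfiable, every moment map satisfies
$$\|\mathsf M'(1)\|_2^2\le q^{-1+2\varepsilon}\|\mathsf M(1)\|_2^2+2\sum_{g\in\mathcal G_\varphi}\|\mathsf M'(g)\|_2^2 .$$

The bound does not depend on the size of the matrices. We can therefore apply it to each factor of $(\mathbb C^q)^{\otimes k}$ in turn, with the earlier factors as environment. The gap is raised to the power $k$, while the cost of the certificate only grows by a factor $k$. This is how we reach the exponent $1/2$.

**Encoding in two marginals.** From now on, $O^*(\cdot)$ hides factors polynomial in $n$.

**Lemma 5.** Let $\Psi(Y)=\sum_{a=1}^\kappa L_aYR_a$ act on $M\times M$ matrices, with $\kappa\ge2$. Let $0\preceq H_0\preceq T$ and $\operatorname{tr}T\ge1$. Suppose that all these matrices are rational, and that $\kappa$, $M$, their norms and their bit sizes are at most $\mathrm{poly}(n)$. One can compute in polynomial time an affine map $H\mapsto\varrho(H)$ into operators on $ABC$, of dimension $\kappa M\le d=O(\kappa M)$, such that:

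1. $D(\varrho(H),\varrho(H_0))$ equals $\|H-H_0\|_1/\operatorname{tr}T$ up to a factor $1.01$.
2. If $0\preceq H\preceq T$ and $\Psi(H-H_0)=0$, then $\varrho(H)$ is a state with the same $AB$ and $BC$ marginals as $\varrho(H_0)$.
3. If the two marginals of a state $\varrho$ are within $\eta\le1$ of those of $\varrho(H_0)$, then there are $H$ and $\eta'=O^*(\sqrt\eta)$ with
$$0\preceq H\preceq T+\eta'I,\qquad\|\Psi(H-H_0)\|_2\le\eta',\qquad\|\varrho-\varrho(H)\|_1\le\eta' .$$

The equations are stored in the support of the state. The measurement does not depend on them.

### 3.2 Consequences for honest procedures

**Theorem 3.** For every $\varepsilon>0$ there is a family $\mathcal F$ of states such that the following holds for the measurements $\mathcal P_d$.

1. Some honest procedure with $\mathrm{poly}(d)$ copies reports $r\le d^{-1/2+\varepsilon}$ with probability at least $0.9$ at every state in $\mathcal F$.
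2. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every honest procedure with $\mathrm{poly}(d)$ copies and $\mathrm{poly}(d)$ running time reports $r\ge1/5$ with probability more than $1/2$ at infinitely many states in $\mathcal F$.

*Proof.* Apply Theorem 2 with $\varepsilon/2$, and let $\mathcal F$ consist of the states $\varrho_\varphi$ with $\varphi$ unsatisfiable.

For part 1, use the procedure described after (2), with $N$ so large that $2d^2\zeta_N\le d^{-c}$. By (7), it reports $r\le2d^{-1/2+\varepsilon/2}\le d^{-1/2+\varepsilon}$ with probability at least $0.9$.

For part 2, suppose first that $\varphi$ is satisfiable. Then two states at distance more than $2/5$ produce the same data distribution. An honest ball contains both with probability at least $0.8$, so
$$\mathbb P_{\varrho_\varphi}(r<1/5)\le0.2.\tag{8}$$
The outcome probabilities of $\varrho_\varphi$ are computable in polynomial time, so we can simulate the experiment with negligible error. If the probability in (8) were at least $1/2$ for all but finitely many states in $\mathcal F$, this simulation would decide 3-SAT in randomized polynomial time. ∎

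For an average-case statement we use the planted clique hypothesis, as in [26]. It asserts that every randomized polynomial-time test has vanishing advantage in distinguishing $G(n,1/2)$ from the same graph with a random clique of size $\lceil n^{1/3}\rceil$ added.

**Corollary 1.** Assume the planted clique hypothesis. For every $\varepsilon>0$ there is an efficiently samplable sequence of random states, of growing dimension, that lie in $\mathcal F$ with probability $1-o(1)$. Every honest procedure with polynomially many copies and polynomial running time reports $r\ge1/5$ with probability at least $0.8-o(1)$, taken over the state and the data.

*Proof.* Let $\varphi_G$ express that the graph $G$ has a clique of size $\lceil n^{1/3}\rceil$, and take $\varrho_{\varphi_G}$ with $G\sim G(n,1/2)$. This formula is unsatisfiable with probability $1-o(1)$. For a graph with a planted clique it is satisfiable, and (8) applies. By hypothesis, the simulated event $r<1/5$ has the same probability in the two cases, up to $o(1)$. ∎

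## 4 Conclusion & Outlook

If polynomial overheads in time and in the number of copies are free, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the worst-case loss of an efficient trace-distance error bar is $d^{1/2\pm o(1)}$. At the hard states, the data determine the state accurately, and any state that fits the data well is a good estimate. The intractable step is to certify this accuracy.

The results have a definite scope. They concern a reported radius. Membership in the region $K$, and the range of a single expectation value over it, remain easy to compute. They do not address the volume of a region, which is the criterion used in [1], or Bayesian credible regions. The hard states have high rank, and the polynomials in the reduction have large degree.

Several questions remain. It would be useful to reduce the factor $m$ in the number of copies, and to determine the loss at states of bounded rank. The proof of Lemma 2 also shows that the factor $\sqrt d$ comes from (5) alone. If all states in $K$ satisfy $\sigma\preceq\lambda\tau_0$, the same argument gives $O(\sqrt{\lambda\log d})$. Identifying experiments with small $\lambda$ would give nearly optimal error bars in those cases.

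## Appendix A. Proof of Lemma 3

The relation $\succeq_\Lambda0$ is preserved by nonnegative linear combinations. If $f\succeq_\Lambda0$ and $f'\succeq_{\Lambda'}0$, then $ff'\succeq_{\Lambda+\Lambda'}0$. We write $j\Lambda$ for the $j$-fold sumset. Set
$$s=\lceil4/\varepsilon\rceil,\qquad L=\lceil\log_2n\rceil,\qquad\lambda=L^{-s}.$$

**Step 1: a code with bias $\lambda$.** Let $c=\lceil\sqrt L\,\rceil$, and let $p=O(L/\log L)$ be the least integer with $c^p\ge n$. Take a field $\mathbb F$ of characteristic two with $pc/\lambda\le|\mathbb F|<2pc/\lambda$. Then $|\mathbb F|=L^{O(s)}$, so both $|\mathbb F|^p$ and $|\mathbb F|^c$ are at most $\mathrm{poly}(n)$.

Choose distinct points $u_1,\dots,u_n$ in a product grid of side $c$ in $\mathbb F^p$. Let $P_\xi$ be the polynomial of degree less than $c$ in each variable that equals $\xi_i$ at $u_i$ and vanishes on the rest of the grid. It depends $\mathbb F_2$-linearly on $\xi$. Let $y_u(\xi)$ be the indicator of $P_\xi(u)\ne0$, and let $\mu(\xi)$ be the fraction of $u\in\mathbb F^p$ with $P_\xi(u)=0$.

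The restriction of $P_\xi$ to an axis-parallel line is a linear function of $\xi$ with at most $|\mathbb F|^c$ values. All functions of this restriction therefore have Fourier support in one subspace of at most that size. Let $\Lambda_0$ be the union of these subspaces over all lines. It has polynomial size and contains $0$. A nonnegative function of one restriction is the square of another such function, so it is $\succeq_{\Lambda_0}0$. In particular $\mu\succeq_{\Lambda_0}0$.

A nonzero restriction has fewer than $c$ roots. For each line $\mathcal L$ and each $u\in\mathcal L$, this gives
$$\operatorname*{avg}_{u'\in\mathcal L}y_{u'}-(1-c/|\mathbb F|)\,y_u\succeq_{\Lambda_0}0 .$$
Start from $y_{u_i}=\xi_i$ and average over one coordinate at a time. Since $(1-c/|\mathbb F|)^p\ge1-\lambda$, we obtain $1-\mu-(1-\lambda)\xi_i\succeq_{\Lambda_0}0$. Multiplying by $\xi_i=\xi_i^2$ gives $\xi_i(\lambda-\mu)\succeq_{2\Lambda_0}0$. Factoring $\lambda^j-\mu^j$ then yields
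$$\xi_i(\lambda^j-\mu^j)\succeq_{(j+1)\Lambda_0}0\qquad(j\ge0).\tag{A.1}$$

For $v=(u,a)\in V:=\mathbb F^p\times\mathbb F$, put $z_v(\xi)=(-1)^{\operatorname{Tr}(aP_\xi(u))}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. This is a character with index in $\Lambda_0$, and $\operatorname{avg}_vz_v=\mu$.

**Step 2: a walk.** The additive group $G=V^s$ has dimension $g=O_s(L)$ over $\mathbb F_2$. By [27], for each $j$ one can construct a multiset $S\subseteq G$ of size $4^j$ on which every nontrivial character has average at most $g/2^j$ in absolute value. Choose $g/\lambda\le2^j<2g/\lambda$.

Give $\mathbb R^G$ the inner product of the uniform distribution, and put $(\mathsf Af)(\gamma)=\operatorname{avg}_{\sigma\in S}f(\gamma+\sigma)$. Then $\mathsf A=J+E$, where $J$ projects onto the constants and $\|E\|\le\lambda$. For $\gamma=(\gamma_1,\dots,\gamma_s)$, let $Z_j$ multiply $f(\gamma)$ by $z_{\gamma_j}(\xi)$. Define
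$$\mathsf B=Z_1\mathsf AZ_2\mathsf A\cdots Z_s\mathsf A .$$

Expand each $\mathsf A$ as $J+E$, and group the terms by the first position $i$ and the last position $j$ at which $J$ is chosen. If $i<j$, the part between these positions is
$$JZ_{i+1}\mathsf A\cdots\mathsf AZ_jJ=\mu^{j-i}J .$$
Indeed, for fixed steps of the walk, the factors read different coordinates of a uniform element of $G$, and these coordinates are independent. Outside this part there are $s-1-(j-i)$ factors $E$. One further term contains only factors $E$.

Thus $\mathsf B$ is a sum of at most $s^2$ terms $\lambda^{s-1-a}\mu^aU$ with $0\le a<s$. Each $U$ is a product of at most $s$ operators $Z_j$ and of contractions that do not depend on $\xi$.

**Step 3: the certificate.** Let $f$ be a vector in $\mathbb R^G$ depending on $\xi$, whose entries have Fourier support in a set $\Lambda_1$. Each $Z_j$ preserves the norm identically in $\xi$. For a fixed contraction $K$,
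$$\|f\|^2-\|Kf\|^2=\|(I-K^TK)^{1/2}f\|^2 .$$
Hence $\|f\|^2-\|Uf\|^2\succeq_{\Lambda_1+s\Lambda_0}0$. Put $\Lambda=\Lambda_1+3s\Lambda_0$. Together with (A.1), we get
$$\xi_i\big(\lambda^{2s-2}\|f\|^2-\|\lambda^{s-1-a}\mu^aUf\|^2\big)\succeq_\Lambda0 .$$
The Cauchy–Schwarz inequality for $k$ vectors is itself a sum of squares:
$$k\sum_{j}\|f_j\|^2-\Big\|\sum_jf_j\Big\|^2=\sum_{j<j'}\|f_j-f_{j'}\|^2 .$$
Applying it to the terms of $\mathsf Bf$ gives
$$\xi_i\big(s^4\lambda^{2s-2}\|f\|^2-\|\mathsf Bf\|^2\big)\succeq_\Lambda0.\tag{A.2}$$

Let $t$ be the least integer with $\lambda^{-t}\ge|G|\,n^{9/\varepsilon}$, so that $\lambda^{-t}\le\mathrm{poly}(n)$. Let $\mathbf 1$ be the constant vector and put $b=\langle\mathbf 1,\mathsf B^t\mathbf 1\rangle$. This is an average of $q=|G||S|^{st}$ characters, one for each walk, and these form our list.

Let $\Lambda_1$ contain the indices of all characters that occur in $\mathsf B^j\mathbf 1$ for $0\le j\le t$. Then $|\Lambda_1|\le(t+1)q$. Take a telescoping combination of (A.2) for $f=\mathsf B^j\mathbf 1$, $0\le j<t$, and add $\xi_i(\|\mathsf B^t\mathbf 1\|^2-b^2)\succeq_\Lambda0$. The result is
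$$\xi_i\big((s^4\lambda^{2s-2})^t-b^2\big)\succeq_\Lambda0 .$$

For large $n$ we have $s^4\le1/\lambda$ and $\lambda^{-2}\le|S|\le L^3\lambda^{-2}$. The latter gives $|S|^s\le\lambda^{-2s-3}$, so
$$n^{9/\varepsilon}\le q\le\lambda^{-(2s+4)t}\le\mathrm{poly}(n).$$
Finally,
$$(s^4\lambda^{2s-2})^t\le\lambda^{(2s-3)t}\le q^{-1+7/(2s+4)}\le q^{-1+\varepsilon}.\qquad∎$$

## Appendix B. Proof of Lemma 4

If $g$ is an indicator function of at most four variables, then $\mathsf M'(g)\succeq0$. Indeed, $g=g^2$ and each $g\chi_{\ell_w}$ has Fourier support in $\Lambda$, so $\mathsf M'(g)$ has the form $K\Gamma K^\dagger$. Write
$$\rho=\mathsf M'(1),\qquad P_i^a=\mathsf M'(1_{\xi_i=a})\qquad(a=0,1).$$
By homogeneity we may assume $\|\rho\|_2=1$.

**Step 1: $P_i^0$ and $P_i^1$ are almost orthogonal.** Define a linear functional by $\mathcal E(\chi_\ell)=\|\mathsf M(\chi_\ell)\|_2^2$ for $\ell\in\Lambda+\Lambda$. Factor the blocks of $\Gamma$ as $A_\ell^\dagger A_{\ell'}$. Then
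$$\mathcal E(\chi_\ell\chi_{\ell'})=\operatorname{tr}\big(A_\ell A_\ell^\dagger\,A_{\ell'}A_{\ell'}^\dagger\big)$$
is a Gram matrix. So $\mathcal E(f)\ge0$ whenever $f\succeq_\Lambda0$.

For $e$ of weight at most one, $\mathcal E(b^2\chi_e)=\|\mathsf M'(\chi_e)\|_2^2$. Since $\xi_i=(1-\chi_{e_i})/2$, it follows that
$$\mathcal E(\xi_ib^2)=\tfrac12\big(\|P_i^0+P_i^1\|_2^2-\|P_i^0-P_i^1\|_2^2\big)=2\operatorname{tr}P_i^0P_i^1 .$$
Also $\mathcal E(\xi_i)\le\frac12\|\mathsf M(1)\|_2^2$. Lemma 3 now gives
$$\eta:=\max_i\operatorname{tr}P_i^0P_i^1\le\tfrac14q^{-1+\varepsilon}\|\mathsf M(1)\|_2^2.\tag{B.1}$$

**Step 2: a projective measurement for each variable.** Fix $i$ and drop it from the notation. Split $P^0-P^1=\Delta_+-\Delta_-$ into its positive and negative parts. Let $\Pi^0$ project onto the support of $\Delta_+$, and put $\Pi^1=I-\Pi^0$. With $R=P^0-\Delta_+=P^1-\Delta_-$,
$$\operatorname{tr}P^0P^1=\operatorname{tr}\Delta_+P^1+\operatorname{tr}\Delta_-P^0+\operatorname{tr}R^2\ge\|R\|_2^2 .$$
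Hence $\|\Pi^{1-a}P^a\Pi^{1-a}\|_2=\|\Pi^{1-a}R\,\Pi^{1-a}\|_2\le\sqrt\eta$.

Let $g$ be an indicator function of at most three variables. Put $Y=\mathsf M'(g)$ and $Y^a=\mathsf M'(g\,1_{\xi_i=a})$. Then $0\preceq Y^a\preceq P^a$ and $Y^a\preceq Y\preceq\rho$, so $Y$ and $Y^a$ have Hilbert–Schmidt norm at most one. With $\Pi=\Pi^{1-a}$,
$$\|\Pi Y^a\|_2^2=\operatorname{tr}\big(\sqrt{Y^a}\,\Pi\sqrt{Y^a}\;Y^a\big)\le\|\Pi Y^a\Pi\|_2\,\|Y^a\|_2\le\sqrt\eta .$$
Since $Y=Y^0+Y^1$, we obtain $\|\Pi^aY-Y^a\|_2\le\theta:=2\eta^{1/4}$. Taking adjoints shows that $\|[\Pi^0,Y]\|_2\le2\theta$. By Hölder's inequality,
$$\big\|\Pi^aY^2\Pi^a-(Y^a)^2\big\|_1\le2\theta,\qquad\Big\|\sum_a\Pi^aY^2\Pi^a-Y^2\Big\|_1=\big\|[\Pi^0,Y^2]\big\|_1\le4\theta.\tag{B.2}$$

**Step 3: rounding.** Perform the measurements $(\Pi_i^0,\Pi_i^1)$, for $i=1,\dots,n$ in order, on the density matrix $\rho^2$. The outcomes form an assignment.

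Fix a clause with indicator $g$. The probability that it is false is the trace of the matrix obtained from $\rho^2$ by $n$ maps. At a variable of the clause, the map projects onto the falsifying value. At any other variable, it is $X\mapsto\sum_a\Pi_i^aX\Pi_i^a$. All these maps contract the trace norm.

By (B.2) and induction, after $j$ steps the matrix is within $4j\theta$ of $\mathsf M'(g_j)^2$ in trace norm. Here $g_j$ is the indicator that the variables of the clause visited so far take their falsifying values. So the probability is at most $\|\mathsf M'(g)\|_2^2+4n\theta$. Every assignment falsifies some clause, and therefore
$$1\le\sum_{g\in\mathcal G_\varphi}\|\mathsf M'(g)\|_2^2+8n^2\eta^{1/4}.$$
If the sum is at least $1/2$, the lemma holds. Otherwise $\eta\ge2^{-16}n^{-8}$. Then (B.1) and $q^\varepsilon\ge n^9\ge2^{14}n^8$ give $1\le q^{-1+2\varepsilon}\|\mathsf M(1)\|_2^2$. ∎

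## Appendix C. Proof of Lemma 5

**Three equations.** Let $\mathcal K=\mathbb C^\kappa\otimes\mathbb C^M$. Let $L=(L_1\ \cdots\ L_\kappa)$, and let $R$ be the block column with entries $R_a$. Then $L(I\otimes Y)R=\Psi(Y)$. On $\mathbb C^\kappa$, let $S$ be the cyclic shift and let $F=\operatorname{diag}(-1,1,\dots,1)$. Define operators on $\mathcal K$ by
$$K_1^0=S\otimes I,\qquad K_2^0=F\otimes I,\qquad K_1^1=K_2^1=I,\qquad K_3^f=\begin{pmatrix}L\\(-1)^fR^\dagger\end{pmatrix}\quad(f=0,1),$$
where $K_3^f$ is padded with zero rows. Put
$$\Phi_e(Y)=K_e^0YK_e^{0\dagger}-K_e^1YK_e^{1\dagger}\qquad(e=1,2,3).$$
For Hermitian $Y$, the only nonzero blocks of $\Phi_3(Y)$ are $2LYR$ and its adjoint. So all three maps vanish on $I\otimes\Delta$ if $\Delta$ is Hermitian and $\Psi(\Delta)=0$.

There is a stable converse:

$(*)$ If $Y$ is Hermitian and all $\|\Phi_e(Y)\|_2\le\delta$, then there is a Hermitian $\Delta$ with $\|Y-I\otimes\Delta\|_2=O^*(\delta)$ and $\|\Psi(\Delta)\|_2=O^*(\delta)$.

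To see this, note that every matrix unit on $\mathbb C^\kappa$ has the form $S^a(I-F)S^{-a'}/2$. The bounds for $e=1,2$ thus show that $Y$ commutes with all of them up to $O(\kappa\delta)$. So the off-diagonal blocks of $Y$ are $O^*(\delta)$, and its diagonal blocks agree up to $O^*(\delta)$. Take $\Delta$ to be the first diagonal block, and use the bound for $e=3$.

**The encoding.** Define an isometry $w:\mathbb C^2\to\mathbb C^4\otimes\mathbb C^4$ by
$$w|f\rangle=\frac12\sum_{j=0}^3\mathrm i^{fj}|j\rangle|j\rangle .$$
Either partial trace of $wYw^\dagger$ is the diagonal matrix
$$\mathcal D(Y)=\tfrac14\operatorname{diag}_j\big(Y_{00}+Y_{11}+\mathrm i^{-j}Y_{01}+\mathrm i^{j}Y_{10}\big).$$
The kernel of $\mathcal D$ is spanned by the Pauli matrix $\sigma_z$.

Let $A=\mathbb C^{16}$ and $B_1=\mathbb C^8\otimes\mathcal K$. Define $W_0:\mathbb C^2\otimes\mathcal K\to A\otimes B_1$ by
$$W_0(|f\rangle\otimes v)=w|f\rangle\otimes v+\beta\sum_{e=1}^3|2+2e+f\rangle|3+e\rangle\otimes K_e^fv .$$
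Choose a rational $\beta=1/\mathrm{poly}(n)$ so small that $I\preceq W_0^\dagger W_0\preceq1.01\,I$. The summands use different basis vectors of $A$, so
$$\operatorname{tr}_A\big(W_0YW_0^\dagger\big)=(\mathcal D\otimes\mathrm{id})(Y)\ \oplus\ \beta^2\bigoplus_{e=1}^3\sum_{f}K_e^fY_{ff}K_e^{f\dagger}.\tag{C.1}$$
For $Y=\sigma_z\otimes Y''$, this equals $0\oplus\beta^2\bigoplus_e\Phi_e(Y'')$.

Let a second copy of $w$ map a further qubit into $B_2\otimes C$, where $B_2=\mathbb C^4$ and the other factor $\mathbb C^4$ is embedded in $C=\mathbb C^{16}$. Pad $B_1$ to a power of two, and set $B=B_1\otimes B_2$ and $W=W_0\otimes w$. Then $\kappa M\le d=O(\kappa M)$, and
$$\operatorname{tr}_C\big(WYW^\dagger\big)=(W_0\otimes I)\,(\mathrm{id}\otimes\mathcal D)(Y)\,(W_0\otimes I)^\dagger,\tag{C.2}$$
$$\operatorname{tr}_A\big(W(Y'\otimes\sigma_z)W^\dagger\big)=\operatorname{tr}_A\big(W_0Y'W_0^\dagger\big)\otimes w\sigma_zw^\dagger.\tag{C.3}$$

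On $\mathbb C^2\otimes\mathbb C^\kappa\otimes\mathbb C^M\otimes\mathbb C^2$ put
$$\Omega(H)=\tfrac12\,I\otimes I\otimes T\otimes I+\sigma_z\otimes I\otimes\big(H-\tfrac12T\big)\otimes\sigma_z .$$
This matrix is block diagonal, with $2\kappa$ blocks $H$ and $2\kappa$ blocks $T-H$. Define
$$\varrho(H)=W\Omega(H)W^\dagger/\nu,\qquad\nu=\operatorname{tr}W\Omega(H_0)W^\dagger .$$

**Parts 1 and 2.** We have $\operatorname{tr}\Omega(H_0)=2\kappa\operatorname{tr}T$ and $\|\Omega(H)-\Omega(H_0)\|_1=4\kappa\|H-H_0\|_1$. Conjugation by $W$ multiplies trace norms by a factor between $1$ and $1.01$. This proves part 1.

Under the assumptions of part 2, $\Omega(H)\succeq0$. By (C.1)–(C.3), both partial traces of $\varrho(H)-\varrho(H_0)$ vanish. In particular $\varrho(H)$ has trace one.

**Part 3.** Write $\approx$ for equality up to $O^*(\sqrt\eta)$. The choice among Schatten norms only affects the hidden factor.

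The projectors onto the ranges of $W_0$ and $w$ act on the disjoint systems $AB_1$ and $B_2C$. Each can be measured on one of the two marginals, so each has expectation at least $1-\eta$ in $\varrho$. Their product $P$ projects onto the range of $W$ and has expectation at least $1-2\eta$. The gentle measurement lemma [28] states that $\|\varrho-P\varrho P\|_1=O(\sqrt{1-\operatorname{tr}P\varrho})$. Thus
$$\varrho\approx P\varrho P=W\Omega W^\dagger/\nu\qquad\text{for some }\Omega\succeq0.$$

Put $Y=\Omega-\Omega(H_0)$. Both partial traces of $WYW^\dagger$ are $\approx0$. Since the singular values of $W_0$ are at least one, (C.2) gives $(\mathrm{id}\otimes\mathcal D)(Y)\approx0$. Hence $Y\approx Y'\otimes\sigma_z$ for a Hermitian $Y'$. By (C.3) and the first summand of (C.1), $Y'\approx\sigma_z\otimes Y''$ for a Hermitian $Y''$. The other summands give $\Phi_e(Y'')\approx0$. By $(*)$, we conclude that $\Omega\approx\Omega(H_0+\Delta)$ with $\Psi(\Delta)\approx0$.

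Let $H$ be the first diagonal $M\times M$ block of $\Omega$. Then $H\succeq0$ and $H\approx H_0+\Delta$. The matrix $T-H$ is close to another diagonal block of $\Omega$, which is also positive semidefinite. All three assertions of part 3 follow. ∎

## Appendix D. Proof of Theorem 2

We may assume $\varepsilon<1/4$. We prove the theorem with $2\varepsilon$ in place of $\varepsilon$. Take $q$ and $\Lambda$ as in Section 3.1. Let $k$ be a large even constant, to be fixed at the end, and put $h=q^k$.

**The equations.** The unknowns are the following Hermitian matrices:

- $\rho_j$ on $(\mathbb C^q)^{\otimes j}$, for $0\le j\le k$, where $\rho_0$ is a scalar;
- $\Gamma_j$, with blocks of size $q^{j-1}$ indexed by $\Lambda\times\Lambda$, for $1\le j\le k$;
- $V_j$ on $(\mathbb C^q)^{\otimes k}$, for $1\le j\le k$.

Define $\mathsf M_j(\chi_\ell)$ to be one designated block of $\Gamma_j$ whose two indices sum to $\ell$. Let $F$ be the symmetric $q\times q$ Walsh–Hadamard matrix with entries $\pm1$. Let $\Pi_w^{(j)}$ be the projector $|w\rangle\langle w|$ on the $j$-th tensor factor. For each $j=1,\dots,k$ we impose:

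(a) Blocks of $\Gamma_j$ whose indices have the same sum are equal.

(b) $\mathsf M_j(1)=\rho_{j-1}$, $\ \mathsf M_j'(1)=\rho_j$, and $\mathsf M_j'(g)=0$ for all $g\in\mathcal G_\varphi$.

(c) $V_j=\sum_{w,w'}F_{ww'}\,\Pi_w^{(j)}V_{j-1}\Pi_{w'}^{(j)}$, where $V_0:=\rho_k$.

The map in (c) only changes the signs of entries, so it preserves $\|\cdot\|_2$.

These are at most $e=k(|\Lambda|^2+n+3)$ homogeneous matrix equations, each of size at most $h$. Each has at most $8q^2+1$ terms, and each term is an unknown multiplied on the left and on the right by fixed matrices.

**The input to Lemma 5.** Put $M=4eh$ and $\vartheta=1/(Mh^2)$. Arrange the unknowns on the diagonal of an $M\times M$ matrix $H$, padded with zeros. There is one *heavy* block,
$$\tfrac12\big(I+\sqrt h\,V_k\big),$$
and the *light* blocks are $\vartheta\rho_j$, $\ \vartheta\Gamma_j/|\Lambda|$, and $\frac\vartheta2(I+V_j)$ for $j<k$.

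Let $H_0$ be the matrix obtained when all unknowns vanish. Let $T$ equal $I$ on the heavy block and $\vartheta I$ elsewhere. Then $0\preceq H_0\preceq T$ and $h\le\operatorname{tr}T\le h+h^{-2}$.

For an arbitrary Hermitian $H$, read off the unknowns from the diagonal blocks of $H-H_0$. Place the residuals of the equations along the diagonal of an $M\times M$ matrix. This defines $\Psi(H-H_0)$, with $\kappa\le e(8q^2+1)$ terms. All coefficients are rational and polynomially bounded. Apply Lemma 5 and put $\varrho_\varphi=\varrho(H_0)$.

For large $n$ we have $h\le d\le h\,n^{c_1}$, where $c_1$ depends on $\varepsilon$ but not on $k$. Fix $k\ge c_1/\varepsilon$. Since $q\ge n$, we get
$$n\le h\le d\le h^{1+\varepsilon}.\tag{D.1}$$

**Satisfiable formulas.** Let $x$ be a satisfying assignment. Take $\rho_j=(\psi_x\psi_x^T)^{\otimes j}$ and $\mathsf M_j(f)=f(x)\rho_{j-1}$, and define $V_j$ by (c). All equations hold. Moreover $0\preceq\Gamma_j\preceq|\Lambda|I$ and $\|V_j\|_2=1$.

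With $D_x=\operatorname{diag}(\chi_{\ell_w}(x))_w$, the matrix
$$\sqrt h\,V_k=\big(q^{-1/2}D_xFD_x\big)^{\otimes k}$$
is symmetric and orthogonal. So the resulting $H$ satisfies $0\preceq H\preceq T$ and $\|H-H_0\|_1\ge h/2$. By parts 1 and 2 of Lemma 5, $\varrho(H)$ is a state with the same marginals as $\varrho_\varphi$, at distance at least
$$\frac{h/2}{1.01\,(h+h^{-2})}\ge0.49 .$$

**Unsatisfiable formulas.** Let $\varrho$ have marginals within $d^{-c}$ of those of $\varrho_\varphi$. Take $H$ and $\eta'=O^*(d^{-c/2})$ from part 3 of Lemma 5. The unknowns read from $H$ satisfy (a)–(c) up to $O^*(\eta')$. Also $\Gamma_j\succeq0$ and $0\le\rho_0\le1+O^*(\eta')$.

Replace each block of $\Gamma_j$ by the average of the blocks with the same index sum. This changes $\Gamma_j$ by $O^*(\eta')$ and makes every block Hermitian. Adding $O^*(\eta')I$ restores positivity and preserves (a). We obtain a moment map that satisfies (b) up to $O^*(\eta')$. Lemma 4 gives
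$$\|\rho_j\|_2\le q^{-1/2+\varepsilon}\|\rho_{j-1}\|_2+O^*(\eta').$$
Iterating, and then using (c), we find
$$\|V_k\|_2\le h^{-1/2+\varepsilon}+O^*(\eta').$$

The heavy block of $H-H_0$ therefore has trace norm
$$\tfrac12\sqrt h\,\|V_k\|_1\le\tfrac12h\,\|V_k\|_2\le\tfrac12h^{1/2+\varepsilon}+O^*(\eta').$$
For large $c$, the heavy block of $H$ has trace at most $2h$, and the complementary principal submatrix has trace at most $2h^{-2}$. Since $H\succeq0$, the block connecting them has trace norm at most $\sqrt{2h\cdot2h^{-2}}$. The light part of $H_0$ has trace at most $h^{-2}$. Hence $\|H-H_0\|_1\le h^{1/2+\varepsilon}$, once $c$ is a sufficiently large constant.

By parts 1 and 3 of Lemma 5 and by (D.1),
$$D(\varrho,\varrho_\varphi)\le1.01\,h^{-1/2+\varepsilon}+\eta'\le2h^{-1/2+\varepsilon}\le d^{-1/2+2\varepsilon}$$
for large $n$. This completes the proof. ∎
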